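\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\d}{\mathrm d}
\newcommand{\D}{\mathrm D}
\newcommand{\eps}{\varepsilon}
\newcommand{\leg}[2]{\left(\frac{#1}{#2}\right)}

\begin{document}

\title{The Critical Horizon for the Mean-Field Limit of\\ Stackelberg Games with Independent Followers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how long the leader's optimization and the mean-field limit can be interchanged, in the worst case, in the Stackelberg game of Herty, Steffensen and Th\"unen without interaction.
The $N$ followers have independent initial states with a bounded, compactly supported density.
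Their cost, which need not be convex, is a bounded combination of finitely many $C^s$ potentials with bounded derivatives, $s\ge3$, and its Hessian has norm at most $\lambda^2$ times their regularization parameter.
For Lipschitz leader objectives and horizons $T=c\log N$ with $c<(2s+1)/(4\lambda)$, the difference between the finite and the mean-field value tends to zero.
For every larger $c$ we construct a game with a scalar leader and six-dimensional followers in which it is of order $T$.
\end{abstract}

\section{Introduction}

In a Stackelberg game one player commits to a decision and the others respond optimally~\cite{Stackelberg}.
A typical instance is an operator who announces a schedule of tolls to many drivers.
For large populations it is natural to replace the followers by a density, and one has to ask whether this may be done before the leader optimizes.

Herty, Steffensen and Th\"unen~\cite{HST} study this question for a deterministic game with open-loop controls.
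They show by formal computations that the three possible orders of optimization and mean-field limit give equivalent optimality systems, provided the followers' costate has zero conditional variance.
The horizon $T$ is fixed but arbitrary.
A rigorous treatment and a comparison with the particle model are left open.

We ask how far such an interchange can be made quantitative.
We compare optimal values rather than optimality systems, and we take the interaction kernel to be zero, as in the solution method of~\cite{HST}.
For a fixed leader control the followers are then independent, and under our assumptions the mean-field error is at most $N^{-1/2}$ times a polynomial in $T$.
Any further loss is caused by the leader's optimization alone.

We find the exponential rate of this loss exactly.
Suppose the followers' cost is a bounded combination of finitely many $C^s$ potentials, $s\geq 3$, with Hessian at most $\lambda^2$ times their regularization parameter in norm; see (A1)--(A3) in Section~\ref{Sec:3} for the full assumptions.
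Then the expected error is at most:
\begin{equation}\label{Eq:alpha}
e^{o(T)}\sqrt{\frac{e^{\alpha T}}{N}},\qquad \alpha=\frac{4\lambda}{2s+1},
\end{equation}
in every dimension, even if the responses are discontinuous.
The constant $\alpha$ cannot be lowered.
For every $\eps>0$ we construct a game with six-dimensional followers whose mean-field value is $T$, while its value with $N$ followers is $\min\{T,\alpha^{-1}\log N\}$ up to an expected error $\eps T$ for large $T$.
Its mean-field leader cost is strictly convex, and the variance condition of~\cite{HST} holds at the minimizer.
This does not contradict the statement of~\cite{HST} for fixed $T$.
It shows that exponentially many followers can be needed before the limit describes the game.

Several convergence results are known on a fixed horizon.
Burger, Pinnau, Totzeck and Tse~\cite{BPTT} prove rates for single level problems with a common control.
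Bensoussan, Huang, Wang and Yam~\cite{BHWY} prove rates for approximate equilibria of stochastic Stackelberg games, including $N^{-1/2}$ for coefficients that are linear in the distribution.
The sensitivity of mean-field Stackelberg values to perturbations is studied in~\cite{GHZ}.
Closest to our upper bound are Melnikov and Milz~\cite{MM}, who obtain the rate $N^{-1/2}$ for sampled control-affine problems by metric entropy, and Hanson and Raginsky~\cite{HR}, who bound Rademacher complexities of control systems by Chen--Fliess series.
In these two works the state solves an initial value problem and depends continuously on the control.
Here it minimizes a nonconvex action.
We are not aware of an earlier sharp horizon for such two level problems.

The proofs use several known tools: semiconcavity of value functions~\cite{CS}, Zhang's perceptron argument for covering numbers~\cite{Zhang}, bracketing~\cite{VW}, a version of Smale's solenoid~\cite{Smale}, and the autocorrelation of Legendre sequences.
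Fitting random signs is the usual source of lower bounds in learning theory.
That a common signal can do to a finite sample what it cannot do to a density is also the principle of stochastic cooling~\cite{vdM}.

Section~\ref{Sec:2} treats the problem of one follower and counts the controls that the follower can distinguish.
Section~\ref{Sec:3} contains the upper bound and the example for the Stackelberg game.
Open questions are collected in Section~\ref{Sec:4}.

\section{Single Level Problems}\label{Sec:2}

Throughout, $T\ge1$, $\lambda>0$, and $s\ge3$ is an integer.
The potentials $F_1,\dots,F_r\in C^s(\R^n)$ have bounded derivatives of orders $1,\dots,s$.
Constants $C$ do not depend on $T$, on $N$, on the control, or on the scale $h$ below.
We write $\Pi$ for a quantity of the form $CT^C$.
Both may change from line to line.

\subsection{Individual Control System}

A measurable $a:[0,T]\to[-1,1]^r$ is called \emph{admissible} if $F^a(t,\xi)=\sum_j a_j(t)F_j(\xi)$ satisfies $\|\D^2_\xi F^a\|\le\lambda^2$ in operator norm.
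We consider the problem:
\begin{equation}\label{Eq:Follower}
u^a(x)=\min_{\xi(0)=x}\int_0^T\Big[\tfrac12|\dot\xi|^2+F^a(t,\xi)\Big]\d t .
\end{equation}
The integral is the \emph{action}, a minimizer is a \emph{response}, and a solution of $\ddot\xi=\nabla F^a(t,\xi)$ is an \emph{extremal}.
The following facts are standard~\cite{CS}.

\begin{lemma}[Responses]\label{Lem:Basic}
Let $a$ be admissible.
\begin{enumerate}
\item[(i)] Responses exist. They are extremals with $\dot\xi(T)=0$, so that $|\dot\xi|\le CT$.
\item[(ii)] The function $u^a$ is $CT$-Lipschitz, and every response from $x$ satisfies:
\begin{equation}\label{Eq:Semi}
u^a(x+x')\le u^a(x)-\dot\xi(0)\cdot x'+\tfrac12\lambda^2T|x'|^2,\qquad x'\in\R^n .
\end{equation}
The response is unique for almost every $x$.
\item[(iii)] The flow of the extremals over a time $t$ is $e^{\lambda t}$-Lipschitz in the norm $\lambda|\xi|+|\dot\xi|$.
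\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from the direct method and the Euler--Lagrange equation.
For (ii), translate the whole path by $x'$ and use $\int_0^T\nabla F^a\,\d t=-\dot\xi(0)$.
Wherever $u^a$ is differentiable, \eqref{Eq:Semi} gives $\dot\xi(0)=-\nabla u^a(x)$, which determines $\xi$.
Part (iii) is Gronwall's inequality.
\end{proof}

\subsection{Dependence on the Common Control}

\begin{lemma}[Classes of Controls]\label{Lem:Classes}
Fix a bounded set $Q\subset\R^n$ and $\delta\in(0,1)$.
For $0<h\le1/2$, the admissible controls can be divided into at most $\exp(\Pi h^{-1-\delta})$ classes such that the following holds for any $a,\bar a$ in the same class.
\begin{enumerate}
\item[(i)] On $Q$ we have $|u^a-u^{\bar a}|\le\Pi h^{s+1/2}$.
\item[(ii)] If $\xi$ is an $a$-response from a point of $Q$ and $\bar\xi$ is the $\bar a$-extremal with the same initial position and velocity, then $|\xi(t)-\bar\xi(t)|\le\Pi\,(e^{\lambda t}h^{s-1}+h^2)$ for all $t\le T$.
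\end{enumerate}
\end{lemma}

Two features of (i) are needed for the sharp constant.
There is no factor $e^{\lambda T}$, because optimal values are stable even when trajectories are not.
Moreover, the exponent exceeds the order of smoothness by one half.

\subsection{Proof of Lemma~\ref{Lem:Classes}}

\paragraph{Splitting the Potentials}
Let $H_j$ be the convolution of $F_j$, at scale $h$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,s-1$ vanish.
With $\rho_j=F_j-H_j$ and $l\ge1$ we have:
\[
|\rho_j|\le Ch^s,\quad|\nabla\rho_j|\le Ch^{s-1},\quad|\D^2H_j|\le C,\quad|\D^lH_j|\le C_lh^{1-l}.
\]
We write $H^a=\sum_ja_jH_j$ and $\rho=(\rho_1,\dots,\rho_r)$.
For every response from $Q$, the pair $(\xi,\dot\xi)$ stays in a fixed ball $\mathcal Z$ of radius $CT^2$.
Divide $[0,T]$ into $\lceil T\rceil$ equal windows.
For a window $I=[t_0,t_1]$ and $Z\in\mathcal Z$, let $\zeta^a_Z$ solve $\ddot\zeta=\nabla H^a(t,\zeta)$ on $I$ with data $Z$ at $t_0$.

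\paragraph{The Smooth Part}
Let $W$ consist of $\zeta$, $\dot\zeta$ and the action for $H^a$ accumulated since $t_0$.
It solves $\dot W=\sum_{j=0}^ra_jf_j(W)$, where $a_0=1$, $f_0=(\dot\zeta,0,\frac12|\dot\zeta|^2)$ and $f_j=(0,\nabla H_j,H_j)$.
Divide $I$ into $\lceil h^{-1-\delta/2}\rceil$ equal steps.
Repeated use of the fundamental theorem of calculus gives the Chen--Fliess expansion of the increment of $W$ over one step:
\[
\sum_{1\le|\omega|\le p}S_\omega f_\omega(W)+O\big(\Pi h^{\delta(p+1)/2}\big).
\]
Here $\omega$ is a word in $0,\dots,r$, the number $S_\omega\in[-1,1]$ is the corresponding iterated integral of $a$ over the step, and $f_\omega$ is the corresponding iterated Lie derivative of the identity.
The remainder bound holds because $|\D^lf_j|\le\Pi h^{-l}$, and hence $|f_\omega|\le\Pi h^{-|\omega|}$, as long as $|(\zeta,\dot\zeta)|\le CT^2$.

Fix $p$ with $\delta(p+1)/2\ge s+3$.
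On all steps of all windows, record every $S_\omega$ with $|\omega|\le p$ to precision $h^{s+3+p}$.
This defines at most $\exp(\Pi h^{-1-\delta})$ preliminary classes.
Within such a class the one-step maps differ by at most $\Pi h^{s+3}$.
A window has at most $2h^{-2}$ steps, and its flow maps are $\Pi$-Lipschitz on the region considered.
So for $a,\bar a$ in one class and the same $Z$:
\begin{equation}\label{Eq:Smooth}
|W^a-W^{\bar a}|\le\Pi h^{s+1}\ \text{ at the ends of all steps},\qquad
|\zeta_Z^a-\zeta_Z^{\bar a}|\le\Pi h^2\ \text{ on } I.
\end{equation}
The second estimate follows from the first, since the accelerations are bounded.

\paragraph{The Rough Part}
Fix a member $a^*$ of each preliminary class.
On a window $I$ consider the vectors $\varrho_Z=\rho(\zeta^{a^*}_Z)/(Ch^s)\in L^2(I;\R^r)$, which have norm at most one.
Let $Z$ range over an $h^2$-net of $\mathcal Z$ with $M\le(CT/h)^{4n}$ points.

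Given $a$, start from $\hat a=0$.
As long as $|\langle a-\hat a,\varrho_Z\rangle|>\sqrt h$ for some $Z$ in the net, add $\pm\sqrt h\,\varrho_Z$ to $\hat a$, with the sign of this scalar product.
Each update lowers $\|a-\hat a\|^2$ by at least $h$, so there are at most $r/h$ updates and at most $(2M+1)^{r/h}$ outcomes.
We refine the classes by the outcomes on all windows.
Their number is still at most $\exp(\Pi h^{-1-\delta})$.
For $a,\bar a$ in one refined class we obtain:
\begin{equation}\label{Eq:Rough}
\Big|\int_I(a-\bar a)\cdot\rho(\zeta^{a^*}_Z)\,\d t\Big|\le Ch^{s+1/2}\qquad\text{for all }Z\in\mathcal Z,
\end{equation}
since passing from the net to an arbitrary $Z$ costs at most $Ch^{s-1}h^2$.

\paragraph{Comparison of the Responses}
Let $\xi$ be an $a$-response from a point of $Q$, and let $Z$ be its data at the start of $I$.
The difference $d=\xi-\zeta^a_Z$ vanishes at $t_0$, and $|d|+|\dot d|\le Ch^{s-1}$ by Gronwall's inequality.
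Put $\hat\xi=\zeta^{\bar a}_Z+d$.
For $b\in\{a,\bar a\}$, Taylor expansion and integration by parts show that the $H^b$-action of $\zeta^b_Z+d$ on $I$ exceeds that of $\zeta_Z^b$ by:
\[
\dot\zeta^b_Z(t_1)\cdot d(t_1)+O(h^{2s-2}).
\]
As $2s-2\ge s+1$, it follows from~\eqref{Eq:Smooth} that the $H^a$-action of $\xi$ and the $H^{\bar a}$-action of $\hat\xi$ differ by at most $\Pi h^{s+1}$.
Both paths are within $\Pi h^2$ of $\zeta^{a^*}_Z$.
By~\eqref{Eq:Rough}, the remaining terms $\int_Ia\cdot\rho(\xi)$ and $\int_I\bar a\cdot\rho(\hat\xi)$ therefore differ by at most $\Pi h^{s+1/2}$.

We have $\hat\xi(t_0)=\xi(t_0)$ and $|\hat\xi(t_1)-\xi(t_1)|\le\Pi h^{s+1}$.
Translating each piece $\hat\xi$ by the sum of the preceding mismatches gives a continuous path from $\xi(0)$, and changes the total action by at most $\Pi h^{s+1}$.
Thus $u^{\bar a}\le u^a+\Pi h^{s+1/2}$ on $Q$, and (i) follows by symmetry.

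The $\bar a$-extremal with data $Z$ at $t_0$ is within $Ch^{s-1}$ of $\zeta^{\bar a}_Z$ in $C^1(I)$.
By~\eqref{Eq:Smooth} it stays within $\Pi h^2$ of $\xi$ on $I$, and its data at $t_1$ are within $\Pi h^{s-1}$ of those of $\xi$.
Propagating the errors of the completed windows by Lemma~\ref{Lem:Basic}(iii) and summing them gives (ii). \qed

\section{Stackelberg Game}\label{Sec:3}

With vanishing interaction kernel, the game of~\cite{HST} is:
\begin{align}\label{Eq:Game}
\begin{split}
\inf_v&~\int_0^T\Big[J^L(v,m_N)+\frac\beta2|v|^2\Big]\d t,\qquad m_N=\frac1N\sum_{i=1}^N\tilde m(\xi_i),\\
\text{s.t.}&~\min_{w_i}\int_0^T\Big[J^F(\tilde m(\xi_i);v)+\frac\gamma2|w_i|^2\Big]\d t,\quad\dot\xi_i=w_i,\quad\xi_i(0)=x_i,\quad i=1,\dots,N.
\end{split}
\end{align}
Here $\beta,\gamma>0$ and $\xi_i(t)\in\R^{n_F}$.
The leader knows the $x_i$ and chooses a bounded measurable $v:[0,T]\to\R^{n_L}$.
We assume:
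\begin{enumerate}
\item[(A1)] $J^F(\tilde m(\xi);v)=\gamma\sum_{j=1}^r\mathfrak a_j(v)F_j(\xi)$, with $F_j$ as in Section~\ref{Sec:2} and continuous $\mathfrak a:\R^{n_L}\to[-1,1]^r$. The Hessian of this cost in $\xi$ has norm at most $\gamma\lambda^2$.
\item[(A2)] The map $\tilde m$ is Lipschitz. The function $J^L$ is continuous and is Lipschitz in $m$ uniformly in $v$, and $J^L(\cdot,0)$ is bounded below.
\item[(A3)] The $x_i$ are independent with a common bounded, compactly supported density $g_0$.
\end{enumerate}
Each follower then solves~\eqref{Eq:Follower} with $a(t)=\mathfrak a(v(t))$.
Let $V_N$ be the value of~\eqref{Eq:Game}.
Ties between responses may be broken by any rule, and $\E$ denotes outer expectation where necessary.

The mean-field value $V$ is obtained by replacing $m_N$ with $m^v(t)=\int\tilde m(\xi_x(t))g_0(x)\,\d x$, where $\xi_x$ is the almost everywhere unique response from $x$.
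This is the Lagrangian form of the mean-field game in~\cite{HST}.
We also define:
\[
D_N(t)=\sup\big\{|m_N(t')-m^v(t')|:\ t'\le t,\ \text{all controls $v$, all responses to $v$}\big\}.
\]
By (A2), $|V_N-V|\le CTD_N(T)$.
Recall the constant $\alpha=4\lambda/(2s+1)$ from~\eqref{Eq:alpha}.

\begin{theorem}[Upper Bound]\label{Th:Upper}
Assume (A1)--(A3). For every $\eps>0$ there is $C$ such that for all $N\ge1$, $T\ge1$ and $0\le t\le T$:
\[
\E D_N(t)\le Ce^{\eps T}\sqrt{\frac{e^{\alpha t}}N},\qquad
\E|V_N-V|\le Ce^{\eps T}\sqrt{\frac{e^{\alpha T}}N}.
\]
\end{theorem}

\begin{theorem}[Lower Bound]\label{Th:Lower}
Let $s\ge3$ be an integer and $\beta,\gamma,\lambda,\eps>0$.
There are a number $T_0$ and a game satisfying (A1)--(A3), with $n_L=1$, $n_F=6$ and data independent of $N$ and $T$, such that for all $N\ge1$ and $T\ge T_0$:
\begin{enumerate}
\item[(a)] The mean-field cost of a control $v$ is $T+\frac\beta2\|v\|^2_{L^2}$. Hence $V=T$. At the minimizer $v=0$ all follower costates vanish.
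\item[(b)] $\E\,\big|V_N-\min\{T,\alpha^{-1}\log N\}\big|\le\eps T$.
\item[(c)] $\E D_N(T)\ge\frac14\min\big\{1,\,e^{-\eps T}\sqrt{e^{\alpha T}/N}\big\}$.
\end{enumerate}
\end{theorem}

Choosing $\eps$ small in both theorems gives the critical horizon.

\begin{corollary}
Let $T=c\log N$ with $c>0$, and let $N\to\infty$.
If $c<(2s+1)/(4\lambda)$, then $\E|V_N-V|\to0$ for every game satisfying (A1)--(A3).
If $c>(2s+1)/(4\lambda)$, then $\liminf\E|V_N-V|/T>0$ for some such game.
\end{corollary}

The constant has a simple interpretation.
In an unstable flow, a follower can change its final position by an initial deviation of size $e^{-\lambda T}$, which costs only $e^{-2\lambda T}$.
Since the follower anticipates the tolls, a reward slightly above this size, paid at the end, decides where it goes.
On the other hand, a common control can offer independently chosen rewards of size about $B^{-s-1/2}$ to $B$ groups of followers.
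The two sizes agree at $B=e^{\alpha T}$.

Some restriction on the dimension in Theorem~\ref{Th:Lower} is necessary.

\begin{lemma}[Scalar Followers]\label{Lem:Scalar}
If (A1)--(A3) hold and $n_F=1$, then $\E D_N(T)\le CT^2N^{-1/2}$.
\end{lemma}
\begin{proof}
If two responses meet at a time in $(0,T)$, exchanging their tails gives responses again, so their velocities agree there.
At time $T$ both velocities vanish.
Hence responses from different points never meet, and $x\mapsto\xi_x(t)$ is increasing.
By Lemma~\ref{Lem:Basic}(i), $x\mapsto\tilde m(\xi_x(t))$ has variation at most $CT^2$ on an interval containing the support of $g_0$.
So $D_N(T)$ is at most $CT^2$ times the uniform distance between the empirical and the true distribution function, whose expectation is $O(N^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem~\ref{Th:Upper}}

We use the following maximal inequality~\cite[Theorem 2.14.2]{VW}.
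Let $\mathcal F$ be a class of measurable functions bounded by $M$.
Suppose it is covered by $\mathcal N(\eta)$ brackets $\{f:f_-\le f\le f_+\}$ with $\|f_+-f_-\|_{L^2(g_0)}\le\eta$. Then, with an absolute constant $C$:
\begin{equation}\label{Eq:Max}
\E\sup_{f\in\mathcal F}\Big|\frac1N\sum_{i=1}^Nf(x_i)-\int fg_0\,\d x\Big|\le\frac C{\sqrt N}\int_0^M\sqrt{1+\log\mathcal N(\eta)}\,\d\eta .
\end{equation}
Let $Q_0$ be a cube containing the support of $g_0$.
We take for $\mathcal F$ the components of $x\mapsto\tilde m(\xi_x(t'))$ on $Q_0$, for all $t'\le t$, all controls and all selections of responses.
They are Lebesgue measurable and bounded by $\Pi$, by Lemma~\ref{Lem:Basic}.
The $x_i$ are almost surely distinct, so every choice of responses in~\eqref{Eq:Game} comes from such a selection.

\emph{Step 1.}
We locate the initial velocities.
Apply Lemma~\ref{Lem:Classes} to the closed unit neighborhood $Q$ of $Q_0$, with $\delta<1/3$.
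Fix a member $\bar a$ of a class and put $\ell=h^{(2s+1)/4}$, so that $\ell^2=h^{s+1/2}$.
Let $\xi$ be a response from $x\in Q_0$ to any control in this class.
Inequality~\eqref{Eq:Semi} with $x'=\pm\ell\mathbf e_j$ and Lemma~\ref{Lem:Classes}(i) give $p^-_j(x)\le-\dot\xi(0)\cdot\mathbf e_j\le p_j^+(x)$, where:
\[
p_j^-(x)=\frac{u^{\bar a}(x+\ell\mathbf e_j)-u^{\bar a}(x)}\ell-\Pi\ell,\qquad
p_j^+(x)=\frac{u^{\bar a}(x)-u^{\bar a}(x-\ell\mathbf e_j)}\ell+\Pi\ell .
\]
The two difference quotients are bounded by $CT$ and are translates of each other by $\ell\mathbf e_j$.
Since $p_j^+\ge p_j^-$, integration yields:
\begin{equation}\label{Eq:L1}
\int_{Q_0}|p^+-p^-|\,\d x\le\Pi\ell .
\end{equation}

\emph{Step 2.}
We construct the brackets.
Let $\bar\xi_x$ be the $\bar a$-extremal with data $(x,-p^-(x))$, and let $\bar t=h\lfloor t'/h\rfloor$.
Both $\xi$ and $\bar\xi_x$ are bounded by $\Pi$, and $h^{s-1}\le\ell$.
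Lemmas~\ref{Lem:Basic} and~\ref{Lem:Classes}(ii) therefore give:
\[
|\xi(t')-\bar\xi_x(\bar t)|\le\Pi h+\Pi\min\big\{1,\,e^{\lambda t}\big(\ell+|p^+(x)-p^-(x)|\big)\big\}.
\]
Thus each pair consisting of a class and a value of $\bar t$ gives one bracket for each component of $\tilde m$.
By~\eqref{Eq:L1} and $\min\{1,y\}^2\le y$, its squared size is at most $\Pi(h^2+e^{\lambda t}\ell)$.

\emph{Step 3.}
For $\eta\le1$ take $h=\eta^{3/2}e^{-\alpha t}/\Pi'$, where $\Pi'$ is a sufficiently large polynomial in $T$.
Since $\alpha(2s+1)/4=\lambda$ and $3(2s+1)/8\ge2$, the brackets have size at most $\eta$. Hence:
\[
\log\mathcal N(\eta)\le\Pi\,e^{(1+\delta)\alpha t}\,\eta^{-3(1+\delta)/2}.
\]
For $\eta>1$ we use the brackets for $\eta=1$.
The square root is integrable at zero because $\delta<1/3$.
By~\eqref{Eq:Max}, $\E D_N(t)\le\Pi e^{(1+\delta)\alpha t/2}N^{-1/2}$.
Both claims follow on choosing $\delta<\eps/\alpha$. \qed

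\subsection{Proof of Theorem~\ref{Th:Lower}}

The construction has a small parameter $\delta$ and a large integer parameter $R$.
We take $\gamma=1$ and obtain some $\lambda\in[1,1+C\delta]$.
This is enough: replacing $J^F$ by $\gamma c^2J^F$ and rescaling time by $c$ gives any prescribed $\gamma$ and $\lambda$, and preserves the assertions after an adjustment of $\eps$.
Constants are absolute, except in Steps 4 and 5, where they may depend on $s$, $\delta$ and $R$.

\emph{Step 1.}
We define the game.
The state is $\xi=(X,Y,z,y)\in\mathbb C\times\mathbb C\times\R\times\R$.
The density $g_0$ is uniform on the set where $z\in[0,1]$, $1\le|y|\le2$, and $(X,Y)$ lies in:
\[
\Omega=\big\{\tfrac34R\le|X|\le\tfrac54R,\ |Y|\le\delta^2\big\}.
\]

Fix a smooth, nondecreasing, eventually constant $f$ on $[0,\infty)$ with $f(\varrho)=\varrho^2/2$ on $[0,2]$ and $|f''|\le1$.
Put $U_1=R^2\int_0^{|X|/R}\sqrt{2f}$.
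Then $U_1=\frac12|X|^2$ for $|X|\le2R$, and $\|\D^2U_1\|\le C$.
The Hessian of $\frac12|\nabla U_1|^2=R^2f(|X|/R)$ has norm at most one.

Let $G(X)=(X/|X|)^R$.
For $R/2\le|X|\le2R$ and $|Y|\le1$ put:
\[
U_3=\mathrm{Re}\big(\bar YG(X)\big),\qquad\varphi(X)=\mathrm{Re}\,X/|X| .
\]
Extend both by a fixed cutoff in $|X|/R$, and $U_3$ also by a fixed cutoff in $|Y|$.
Then $|\varphi|\le1$, and the derivatives of $U_3$ and $\varphi$ up to order three are bounded independently of $R$.
Define $U_2$ and $U_4$ from $U_1$ and $U_3$ by exchanging $X$ and $Y$, and let $U_5=z$.

Choose primes $B_j\in(2^j,2^{j+1})$ and a smooth $\chi\ge0$, $\chi\not\equiv0$, supported in $(0,\delta)$, whose derivatives of orders $0,\dots,s$ are bounded by one.
With the Legendre symbol, define the toll profile:
\[
K(z)=\sum_{j\ge1}B_j^{-s}\sum_{l=1}^{2B_j-1}\leg l{B_j}\chi\big(B_j(z-4j)-l\big).
\]
All terms have disjoint supports, and block $j$ is supported in $[4j,4j+2]$.
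So the derivatives of $K$ of orders $0,\dots,s$ are bounded by one, and $|K(z)|\le C2^{-z/4}$.

For $a\in[-1,1]^{10}$ we set:
\begin{equation}\label{Eq:Cost}
F^a=\delta\sum_{j=1}^5a_jU_j+\sum_{j=1}^2\frac{a_{5+j}}2|\nabla U_j|^2+\delta\sum_{j=3}^4\frac{a_{5+j}}2|\nabla U_j|^2+\delta a_{10}K(z)\varphi(X).
\end{equation}
The two terms without a factor $\delta$ depend on different variables, so $\|\D^2F^a\|\le\lambda^2:=1+C\delta$.
Let $\mathfrak a:\R\to[-1,1]^{10}$ be a smooth curve with $\mathfrak a(0)=0$ that visits every vertex of the cube while $\beta v^2\le\delta$.

Finally, take a smooth $\sigma:\R\to[-1,1]$ equal to the sign function outside $(-1,1)$, and a smooth $\kappa:\R\to[0,1]$ equal to one for $z\le-2$ and to zero for $z\ge-1$. The game is:
\[
\tilde m(\xi)=\big(X,Y,z,\sigma(y)\kappa(z)\varphi(X)\big)\in\R^6,\qquad J^F=F^{\mathfrak a(v)},\qquad J^L(v,m)=1-m_6 .
\]
It satisfies (A1)--(A3).
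The type $y$ does not enter $J^F$, so it stays constant and does not affect the other coordinates.
Since $\sigma(y)$ is centered and independent of them, $m_6^v\equiv0$ for every $v$.
For $v=0$ all followers rest, so their costates $-\gamma\dot\xi$ vanish.
This proves (a).

\emph{Step 2.}
We show how the leader prescribes a flow.
Until the end of Step 5 we allow any measurable $a(t)\in[-1,1]^{10}$.
Let $\Psi=\sum_{j=1}^5b_j(t)U_j$, with smooth $b_j$ that vanish at $0$ and $T$ and satisfy:
\[
|\dot b_j|\le\delta,\qquad|b_1|,|b_2|\le1,\qquad|b_3|,|b_4|\le\delta .
\]
Suppose that whenever $b_3$ or $b_4$ is nonzero, it is the only nonzero one among $b_1,\dots,b_4$.
Then $|\nabla\Psi|^2$ has no cross terms.
We can thus choose $a_1,\dots,a_9$ so that the first three sums in~\eqref{Eq:Cost} add up to $\partial_t\Psi+\frac12|\nabla\Psi|^2-\frac12b_5^2$.
Completing the square, the action equals a constant plus $\mathcal E+\mathcal K$, where:
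\begin{equation}\label{Eq:Square}
\mathcal E=\frac12\int_0^T|\dot\xi-\nabla\Psi(t,\xi)|^2\,\d t,\qquad\mathcal K=\delta\int_0^Ta_{10}K(z)\varphi(X)\,\d t .
\end{equation}

A \emph{pulse} of mass $\pm\vartheta$ is a translate of the convolution of $\pm\mathbf 1_{[0,\vartheta]}$ with a smooth probability density that is bounded by $\delta$ and supported in $(0,2/\delta)$.
It lasts for a time $\vartheta+2/\delta$, is bounded by $\min\{1,\delta\vartheta\}$, and has derivative bounded by $\delta$.

\emph{Step 3.}
We build a flow that expands at almost the maximal rate.
A \emph{cycle} consists of a pulse $b_3$ of mass $\delta$, followed by simultaneous pulses $b_1$ and $b_2$ of masses $-\log(R/\delta^3)$ and $\log(R/\delta)$.
In every second cycle the roles of $X$ and $Y$ are exchanged.
A cycle lasts for the time $\tau_0=\log(R/\delta^3)+\delta+4/\delta$.
We fix $R$ so large that:
\begin{equation}\label{Eq:R}
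\log(R/2)\ge(1-\delta)\tau_0 .
\end{equation}

Consider the flow $\dot\xi=\nabla\Psi$, a point $(X,Y)\in\Omega$, and a tangent vector $(X',Y')$ in the cone:
\[
\omega:=\mathrm{Im}(X'/X)\ge\tfrac12|X'/X|,\qquad|Y'|\le\delta^2|X'| .
\]
The first pulse follows the field $\nabla U_3=(\D G(X)^\top Y,\,G(X))$ for a time $\delta$.
During it $|Y|\le2\delta$, and $X$ changes by $O(\delta^2)$.
By the variational equation, the second tangent component stays $O(\delta|X'|)$ and the first changes by $O(\delta^2|X'|)$.
So the second components end at $\delta G(X)+O(\delta^2)$ and $\delta\,\D G(X)X'+O(\delta^2|X'|)$.
The next two pulses multiply the first component by $\delta^3/R$ and the second by $R/\delta$.
After exchanging names, the result is:
\begin{align*}
X_+&=R\big(G(X)+O(\delta)\big),&|Y_+|&\le2\delta^3,\\
X'_+&=R\big(\D G(X)X'+O(\delta|X'|)\big),&|Y'_+|&\le2\delta^3|X'|/R .
\end{align*}
Since $\D G(X)X'=iR\omega G(X)$ and $|X'|\le3R\omega$, we get $X'_+/X_+=R\omega\,(i+O(\delta))$.
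For small $\delta$, the set $\Omega$ and the cone are therefore preserved, and $\omega_+\ge R\omega/2$.

Apply this to the curve $\vartheta\mapsto(e^{i\vartheta}X,Y)$, for which $\omega=1$.
After an even number $L$ of cycles, the argument of the first component increases with $\vartheta$ at a rate of at least $(R/2)^L$.
Hence any prescribed final argument is reached from some $\vartheta\in[0,2\pi(2/R)^L]$.

\emph{Step 4.}
We define the schedule and the tolls.
Let $T$ be large and $\delta T\le\tau\le(1-\delta)T$; all estimates are uniform in $\tau$.
Put $\alpha'=4(1-2\delta)/(2s+1)$, and let $B=B_j$ be the largest of our primes not exceeding $e^{\alpha'\tau}$.
Then $j$ is comparable to $T$, and:
\begin{equation}\label{Eq:B}
\tfrac14e^{\alpha'\tau}\le B\le e^{\alpha'\tau}.
\end{equation}
The function $\Psi$ vanishes on $[0,1]$ and after $\tau+\delta T$. In between:
\begin{itemize}
\item On $[1,\tau]$ we run the largest possible even number $L$ of cycles, together with some $b_5\ge0$ of integral $4j$.
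\item The \emph{toll phase} starts at $\tau$ and consists of a pulse $b_5$ of mass one.
\item Afterwards we use some $b_5\le0$ of integral $-4j-5$.
\end{itemize}
The two long shifts are possible with $|\dot b_5|=O(1/T)$.
We write $z^0(t)=z(0)+\int_0^tb_5$.

For $\nu\in\{\pm1\}^B$ and $l=0,\dots,B-1$ put:
\[
q_l=\frac1{\sqrt B\log B}\sum_{k=1}^B\nu_k\leg{k+l}B .
\]
Call $\nu$ \emph{good} if $|\sum_k\nu_k|\le B/2$ and $|q_l|\le1$ for all $l$.
By Hoeffding's inequality, the proportion of vectors that are not good is at most $2e^{-B/8}+2Be^{-(\log B)^2/2}\le\delta$.
For good $\nu$, set $a_{10}(t)=-b_5(t)q_l$ at the times of the toll phase with $\int_\tau^tb_5\in[l/B,(l+1)/B)$, and $a_{10}=0$ otherwise.

We call $[(k-1+\delta)/B,\,k/B]$ the $k$-th \emph{cell}.
If $z(0)$ lies in it, then in the $l$-th time slot $z^0$ crosses the whole bump with index $k+l$ in block $j$, and meets no other bump.
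The classical identity $\sum_{l=0}^{B-1}\leg{k+l}B\leg{k'+l}B=B\,\mathbf 1_{k=k'}-1$ gives:
\begin{equation}\label{Eq:Reward}
\delta\int_0^Ta_{10}K(z^0)\,\d t=-\frac{\delta\int\chi}{B^{s+1}}\cdot\frac{B\nu_k-\sum_{k'}\nu_{k'}}{\sqrt B\log B}=:-\nu_k\pi_k,\qquad\pi_k\ge\frac{B^{-s-1/2}}{C\log B}.
\end{equation}

\emph{Step 5.}
We show that these rewards decide the responses.
Let $\nu$ be good.
Let $\xi$ start in the support of $g_0$ with $z(0)$ in cell $k$, and let its action be within $B^{-s-1}$ of the minimum.
We claim that for large $T$:
\begin{equation}\label{Eq:Sorted}
\nu_k\kappa(z)\varphi(X)\ge0\ \text{ on }[0,T],\qquad\nu_k\kappa(z)\varphi(X)\ge1-\delta\ \text{ on }[\tau+\delta T,T].
\end{equation}

A competitor moves linearly from $X(0)$ to $e^{i\vartheta}X(0)$ on $[0,1]$ and then follows $\nabla\Psi$.
By Step 3 we can choose $\vartheta\le2\pi(2/R)^L$ so that it has $\varphi(X(\tau))=\nu_k$, and hence $\mathcal K=-\pi_k$.
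By~\eqref{Eq:R} and~\eqref{Eq:B}, its value of $\mathcal E$ is at most:
\[
\mathcal E_0:=C(2/R)^{2L}\le Ce^{-2(1-\delta)\tau}\le Ce^{-2\delta\tau}B^{-s-1/2}=o(\pi_k).
\]
The quantities~\eqref{Eq:Square} for $\xi$ therefore satisfy:
\begin{equation}\label{Eq:Compare}
\mathcal E+\mathcal K\le\mathcal E_0+B^{-s-1}-\pi_k\le0 .
\end{equation}

Put $d=\sqrt{2T\mathcal E}$.
By Cauchy--Schwarz, $|z-z^0|\le d$ on $[0,T]$ and $|X(t)-X(\tau)|\le d$ for $t\ge\tau$.
Since $\int|a_{10}|\le1$, inequality~\eqref{Eq:Compare} bounds $\mathcal E$ by the maximum of $|K(z(t))|$ over the toll phase.
First this gives $d\le\sqrt{2T}\le2j$, so that $z\ge2j$ in the toll phase.
Then it gives $\mathcal E\le C2^{-j/2}$, so that $d=o(1)$.

In the toll phase the path thus meets only block $j$, where $|K|+|K'|\le2B^{1-s}$.
By~\eqref{Eq:Reward}, $\mathcal K=-\nu_k\pi_k\varphi(X(\tau))+O(B^{1-s}d)$.
We insert this into~\eqref{Eq:Compare} and use $CB^{1-s}d\le\mathcal E+C'TB^{2-2s}$ together with $s\ge3$:
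\[
\pi_k\big(1-\nu_k\varphi(X(\tau))\big)\le\mathcal E_0+CTB^{-s-1}=o(\pi_k).
\]
Hence $\nu_k\varphi(X(t))\ge1-\delta$ for all $t\ge\tau$.
Moreover $z^0\ge0$ before $\tau$ and $z^0\le-3$ after $\tau+\delta T$, so $\kappa(z)$ equals zero and one there, respectively.
This proves~\eqref{Eq:Sorted}.

We now return to a scalar leader.
By rapid switching, $a$ is a weak-$*$ limit of controls with values in the vertices of the cube.
All responses from the support of $g_0$ lie in one bounded set of uniformly Lipschitz paths.
This set is relatively compact in the uniform norm, so the actions converge uniformly on it.
Responses to a sufficiently late approximation are therefore within $B^{-s-1}$ of the minimal action for $a$.
Thus for each good $\nu$ there is a control $v^\nu$ with $\beta|v^\nu|^2\le\delta$ such that every response to it from cell $k$ satisfies~\eqref{Eq:Sorted}.

\emph{Step 6.}
The leader follows the majority in each cell.
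Let $S_k$ be the sum of $\sigma(y_i)$ over the $N_k$ followers in cell $k$.
Let $\nu_k$ be its sign, chosen by an independent fair coin if $S_k=0$.
The vector $\nu$ is uniformly distributed and independent of $(|S_k|)_k$.
The leader plays $v^\nu$ if $\nu$ is good, and $v=0$ otherwise.

\emph{a) The upper estimate in (b).}
Put $T_N=\min\{T,\alpha^{-1}\log N\}$ and $\tau=\max\{\delta T,\log(4N/\delta)/\alpha'\}$.
Note that $1\le\alpha/\alpha'\le1+C\delta$.
If $\tau>(1-\delta)T$, then $T_N\ge(1-C\delta)T$ for large $T$, and $v=0$ gives $V_N\le T$.

Otherwise $\tau\le T_N+C\delta T$, and $N\le\delta B$ by~\eqref{Eq:B}.
For each follower, with probability at least $1-3\delta$, the vector $\nu$ is good and the follower lies in a cell that contains no other follower.
In this event~\eqref{Eq:Sorted} gives $\int_0^T(1-\tilde m_6(\xi_i))\,\d t\le\tau+2\delta T$.
In any event this integral is at most $2T$, and the regularization term is at most $\delta T$.
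In both cases we conclude that $\E(V_N-T_N)^+\le C\delta T$.

\emph{b) The lower estimate in (b).}
The leader's running cost is nonnegative, so we may assume that $t=T_N-\delta T>0$.
Since $m_6^v=0$, we have $V_N\ge t\,(1-D_N(t))$.
Theorem~\ref{Th:Upper}, with $\alpha\delta/4$ in place of $\eps$, bounds $\E D_N(t)$ by a multiple of $e^{-\alpha\delta T/4}$, uniformly in $N$.
Hence $\E(T_N-V_N)^+\le2\delta T$ for large $T$.

\emph{c) The estimate (c).}
Take $\tau=(1-\delta)T$.
Condition on all initial values of $(X_i,Y_i,z_i)$, on the sums $S_k$, and on the coins.
This determines the control.
As only finitely many controls occur, it almost surely determines the paths $(X_i,z_i)$ as well.
The conditional mean of $\sigma(y_i)$ is $S_k/N_k$ in cell $k$, and zero outside the cells.
For good $\nu$, the conditional mean of the sixth component of $m_N(T)$ is therefore at least $(1-\delta)N^{-1}\sum_k|S_k|$, by~\eqref{Eq:Sorted}.

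With $\mu=\E S_1^2=(1-\delta)N/B$ we have $\E S_1^4\le\mu+3\mu^2$.
H\"older's inequality gives $\E|S_1|\ge\mu/\sqrt{1+3\mu}\ge\frac12\min\{\mu,\sqrt\mu\}$. Therefore:
\[
\E D_N(T)\ge(1-\delta)^2\,\frac BN\,\E|S_1|\ge\frac14\min\Big\{1,\sqrt{B/N}\Big\}.
\]
By~\eqref{Eq:B}, $B\ge e^{(\alpha-C\delta)T}$ for large $T$.
Choosing $\delta$ small in terms of $\eps$ proves (b) and (c). \qed

\section{Outlook}\label{Sec:4}

For independent followers under (A1)--(A3), the worst-case horizon for interchanging the leader's optimization and the mean-field limit is $\frac{2s+1}{4\lambda}\log N$.
The example uses a type that matters to the leader but not to the followers, and we make no claim about generic games.

Several questions remain.
By Lemma~\ref{Lem:Scalar} there is no exponential loss for $n_F=1$, and we have not determined the exponent for $2\le n_F\le5$.
Our assumptions exclude costs with unbounded gradient, such as the quadratic cost in the experiments of~\cite{HST} when it is posed on the whole line.
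Finally, the lower bound applies to any class of games that contains ours, but the upper bound uses independence.
It would be interesting to know by how much an interaction kernel can shorten the critical horizon.

\end{document}
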